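# ONE-DIMENSIONAL CONFLICTS, STRATEGY-PROOFNESS, AND SERIAL DICTATORSHIP

Claude

*Autonomous unpublished manuscript*

A program in $\mathbb R^m$ is to be chosen, deterministically and without side payments, for agents who each care about a given subspace and have strictly concave quadratic utility on it. It is shown that a strategy-proof, Pareto optimal, individually rational mechanism exists if and only if any two agents can be placed in complementary groups whose interests overlap in at most one dimension. Equivalently, no cross effect in Walker's aggregate optimization problem ever has rank above one. It is also shown that the serial dictatorships are the only continuous, nonbossy, strategy-proof mechanisms onto $\mathbb R^m$ if and only if no two agents are left with a conflict of dimension exactly one when the concerns of a (possibly empty) set of other agents are held fixed.

*Key words:* Strategy-proofness; decomposability; individual rationality; serial dictatorship; comparative statics.

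## 0. Introduction

Suppose that a group must settle on the values of $m$ real variables, and that each member cares about only some of them, or some combinations of them. Everyone knows what each agent cares about, but only the agent knows what he wants. We would like to ask the agents, to be sure that none can gain by lying, and to reach a Pareto optimal decision. This can always be done by letting them choose in a fixed order, each within the limits set by his predecessors. Such a serial dictatorship, however, may leave the later agents far worse off than they began. For which patterns of interests can every agent be protected against loss? And for which patterns is there nothing but serial dictatorship?

Walker (1989) provides the language for these questions. Agent $i$ cares about the projection of the program $x\in\mathbb R^m$ on a subspace $A_i$, his *affective space*, and has quadratic utility there. Walker calls two agents separable if they belong to complementary groups whose spaces have nothing in common. He proves that, when total utility is optimized, two agents can affect one another exactly when they are not separable. His motive was the theorem of Hurwicz and Walker (1990): in indecomposable economies with transferable utility, continuous strategy-proof mechanisms are generically not Pareto optimal.

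When utility is not transferable, decomposability is no longer the dividing line. As a first example, put the agents along a supply chain, with one variable for each pair of neighbors. An agent in the interior cares about two variables, and they may interact in his preferences in any way. We will construct a mechanism for the chain that is strategy-proof, Pareto optimal, and individually rational. As a second example, add one variable that closes the chain into a ring. Both examples are indecomposable, and in both of them neighbors share just one variable. Yet the ring admits no such mechanism.

The difference is that any two agents on the chain can be parted by cutting one dimension, while on the ring we must cut two. Our first main result, Theorem 3.1, says that this is the criterion for every structure of affective spaces. It assumes no continuity or other regularity of the mechanism. It also gives Walker's comparative statics a new use: the mechanism exists exactly when no agent can ever affect another in two independent directions.

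The second question has an answer of the same kind for *nonbossy* mechanisms, those in which an agent cannot change the program without changing the part that he cares about. Theorem 4.1 shows that, in any structure, the programs at which a Borel, nonbossy, strategy-proof mechanism ever departs from all the serial dictatorships form a set of measure zero. Our second main result, Theorem 4.2, identifies the structures in which every continuous, nonbossy, strategy-proof mechanism with full range is a serial dictatorship. They are the ones in which no conflict of dimension exactly one can arise.

Earlier work has mostly taken one structure at a time. On the positive side are the median rules (Moulin, 1980) and the uniform rule (Sprumont, 1991). The result closest to ours is that of Moulin (2017), who obtains all three properties whenever *every agent* cares about one dimension. He allows convex feasible sets and treats agents symmetrically, which we do not. We allow agents of any dimension and prove a converse. On the negative side are the theorems of Hurwicz (1972), Serizawa (2002), Goswami, Mitra and Sen (2014), and Momi (2017) for exchange economies. These concern monotone preferences and are not special cases of ours. For pure public goods, Zhou (1991) obtains dictatorship without assuming continuity. Two general treatments precede Section 4. Satterthwaite and Sonnenschein (1981) show that nonbossy strategy-proof mechanisms are *locally* hierarchical at regular points of differentiability; our conclusions are global and require no differentiability. Root and Ahn (2020) study arbitrary constraints, but with finitely many objects and unrestricted strict preferences.

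Section 1 contains the definitions. Section 2 constructs the mechanism, and Section 3 shows that its hypothesis is necessary. Section 4 treats serial dictatorship, and Section 5 returns to Walker's discussion of externalities. An algebraic lemma and a topological lemma are proved in the appendices.

## 1. Structures, conflicts, and mechanisms

Let $N=\{1,\dots,n\}$. A *structure* is a list $(A_i)_{i\in N}$ of non-zero subspaces that together span $\mathbb R^m$. Write $A_S=\sum_{i\in S}A_i$, with $A_\emptyset=\{0\}$. Let $P_E$ be the orthogonal projection on a subspace $E$, and let $P_i=P_{A_i}$. The program $0$ is the status quo.

A matrix is *admissible* for $i$ if it is symmetric and positive semidefinite, with column space $A_i$. A *quadratic* utility function for $i$ is one of the form
$$u_i(x)=-\tfrac12(x-a_i)^{\mathsf T}Q^i(x-a_i),$$
where $Q^i$ is admissible and $a_i\in A_i$ is his *ideal point*. Additive constants are ignored. Apart from sign, these are Walker's functions. More generally, $u_i$ is *regular* if $u_i(x)=u_i(P_ix)$ and its restriction to $A_i$ is continuous and strictly quasi-concave, with compact upper contour sets.

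A *mechanism* $f$ assigns a program to each profile $u=(u_1,\dots,u_n)$. Profiles are quadratic except in Section 2, and continuity and measurability refer to the parameters $(a_i,Q^i)$.

**Definition 1.1.** A mechanism $f$ is

1. *strategy-proof* if always $u_i(f(u))\ge u_i(f(u_i',u_{-i}))$;
2. *coalitionally strategy-proof* if no group can change its reports so that one member gains and no member loses;
3. *Pareto optimal* if no program is ever at least as good as $f(u)$ for all agents and better for one;
4. *individually rational* if always $u_i(f(u))\ge u_i(0)$;
5. *nonbossy* if $P_if(u_i',u_{-i})=P_if(u)$ implies $f(u_i',u_{-i})=f(u)$.

A Pareto optimal mechanism is onto $\mathbb R^m$, since it must choose $x$ when $a_i=P_ix$ for all $i$.

**Definition 1.2.** The *width* of $S\subseteq N$ is
$$\lambda(S)=\dim(A_S\cap A_{N\setminus S})=\dim A_S+\dim A_{N\setminus S}-m .$$
Two agents are *nearly separable* if some set of width at most one contains exactly one of them. A structure is *tree-like* if every two distinct agents are nearly separable.

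Walker's separability is the same condition with width zero.

**Example.** If every $A_i$ is a line, the structure is tree-like, because $\lambda(\{i\})\le1$. If the agents are the vertices of a graph, and each edge carries a variable that matters to its two endpoints, then $\lambda(S)$ counts the edges leaving $S$. That structure is tree-like exactly when the graph is a forest.

Following Barberà and Peleg (1990), we work with the *option set* $O_i(u_{-i})$, which consists of the points $P_if(u_i',u_{-i})$ as $u_i'$ varies.

**Remark 1.1.** If $f$ is strategy-proof, $P_if(u)$ maximizes $u_i$ on $O_i(u_{-i})$. This set is closed: an agent who reports $-|P_ix-a|^2$, with $a$ in its closure, must receive $a$.

**Remark 1.2.** Let $q\in A_i$ and $q\cdot d>0$, and put $\delta=P_id$. Then
$$Q=\frac{qq^{\mathsf T}}{q\cdot d}+P_i-\frac{\delta\delta^{\mathsf T}}{|\delta|^2}$$
is admissible for $i$, and $Qd=q$.

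## 2. A mechanism for tree-like structures

**Theorem 2.1.** *Every tree-like structure admits a mechanism, defined on all regular profiles, that is coalitionally strategy-proof, nonbossy, Pareto optimal, and individually rational.*

Suppose that $\lambda(S)=0$ for a non-empty proper subset $S$. Then the projections of $x$ on $A_S$ and $A_{N\setminus S}$ can be chosen independently, and they determine $x$. Both substructures are tree-like, and mechanisms for them can be run side by side. We may therefore assume in this section that the structure is indecomposable: every non-empty proper subset has positive width.

Two lemmas put such a structure in convenient form. The first uses the uncrossing argument of Gomory and Hu (1961). Fix any agent $\rho$.

**Lemma 2.1.** *There is a tree on $N$, rooted at $\rho$, such that for each $i\ne\rho$ the set $S_i$ consisting of $i$ and his descendants has width one.*

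**Proof.** Call a subset of $N\setminus\{\rho\}$ *tight* if its width is one. Because $S\mapsto\dim A_S$ is submodular and $\lambda(S)=\lambda(N\setminus S)$, both
$$\lambda(S\cap T)+\lambda(S\cup T)\quad\text{and}\quad\lambda(S\setminus T)+\lambda(T\setminus S)$$
are at most $\lambda(S)+\lambda(T)$. So if $S$ and $T$ are tight, $S\cap T$ is tight when it is non-empty, and $S\setminus T$ is tight when both differences are non-empty.

Each $i\ne\rho$ is nearly separable from $\rho$, and hence lies in a smallest tight set $S_i$. If $j\in S_i$, then $S_j\subseteq S_i$. If $j\notin S_i$ and $i\notin S_j$, then $S_i\setminus S_j$ is tight and contains $i$, so $S_i$ and $S_j$ are disjoint. For distinct $i,j\neq\rho$, some tight set contains exactly one of them, so $S_i\ne S_j$. With $S_\rho=N$, inclusion among these sets defines the tree. □

For $i\ne\rho$, let $c_i$ span $A_{S_i}\cap A_{N\setminus S_i}$, and let $c_\rho=0$. Let $B_i$ be the span of $A_i$ and the vectors $c_j$ of the children $j$ of $i$.

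**Lemma 2.2.** *Each $c_i$ lies in $B_i$. If points $y_i\in B_i$ satisfy $c_j\cdot y_j=c_j\cdot y_i$ whenever $j$ is a child of $i$, then exactly one program $x$ has $P_{B_i}x=y_i$ for all $i$.*

**Proof.** Write $c_i=a+\sum_jb_j$, with $a\in A_i$ and $b_j\in A_{S_j}$, the sum being over the children of $i$. Since $c_i\in A_{N\setminus S_i}$, solving for $b_j$ shows that $b_j\in A_{N\setminus S_j}$. So $b_j$ is a multiple of $c_j$, and $c_i\in B_i$.

Regard $y_i$ as a linear functional on $B_i$, and combine these functionals one at a time, parents before children. When $j$ is reached, each earlier agent $l$ lies outside $S_j$. For each child $l'$ of $l$, the set $S_{l'}$ either contains $S_j$ or is disjoint from it, and in both cases $c_{l'}\in A_{N\setminus S_j}$. Hence $B_l\subseteq A_{N\setminus S_j}$, whereas $B_j\subseteq A_{S_j}$. Thus $B_j$ meets the sum of the earlier spaces only in the line through $c_j$, where the functionals agree. A common extension therefore exists. It is unique because the $B_i$ span $\mathbb R^m$. □

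The mechanism makes two passes through the tree.

*The upward pass* gives each agent a target $t_i\in\mathbb R$. Let $T_i$ be the closed interval between $0$ and $t_i$. Once the children of $i$ have their targets, define
$$Y_i=\{y\in B_i : c_j\cdot y\in T_j\text{ for every child }j\text{ of }i\}.$$
Rank the points of $B_i$ lexicographically, first by $u_i(y)$ and then by the numbers $\varepsilon_jc_j\cdot y$, taking the children in a fixed order. Here $\varepsilon_j=1$ if $t_j\ge0$, and $\varepsilon_j=-1$ otherwise. Let $\hat y_i$ be the best point of $Y_i$, and put $t_i=c_i\cdot\hat y_i$.

*The downward pass* begins with $z_\rho=0$. Given $z_i\in T_i$, let $y_i$ be the best point of $Y_i$ subject to $c_i\cdot y=z_i$, and give each child $j$ the number $z_j=c_j\cdot y_i\in T_j$. The outcome $f(u)$ is the program that Lemma 2.2 assembles from the $y_i$.

For two agents sharing one variable, this is the short-side rule familiar from fixed-price trading (Barberà and Jackson, 1995).

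**Proof of Theorem 2.1.** The ranking is strictly convex: if $y'\ne y$ is ranked at least as high as $y$, every point strictly between them is ranked above $y$. This follows from strict quasi-concavity if $P_iy'\ne P_iy$, and otherwise from the fact that some $c_j\cdot(y'-y)$ is non-zero. The upper contour sets of $u_i$ in $Y_i$ are compact. Hence every non-empty closed convex set $Y\subseteq Y_i$ has a unique best point $\hat y$.

Let $\pi_J(t)$ denote the point of a closed interval $J$ nearest to $t$. For any vector $c$,
$$\text{the best point of }\{y\in Y: c\cdot y\in J\}\text{ has }c\cdot y=\pi_J(c\cdot\hat y),\tag{2.1}$$
provided that the set is non-empty. Otherwise a small step toward $\hat y$ would improve on it.

*Individual rationality.* We have $z_i=\theta t_i$ for some $\theta\in[0,1]$. Since $Y_i$ is convex and contains $0$, the point $\theta\hat y_i$ is available in the downward pass. So $y_i$ is well defined, and $u_i(y_i)\ge u_i(\theta\hat y_i)\ge u_i(0)$.

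*Strategy-proofness.* We claim that $z_i=\pi_{J_i}(t_i)$ for a closed interval $J_i\ni0$ that depends only on reports from outside $S_i$. For the root take $J_\rho=\{0\}$. If the claim holds for $i$, then by (2.1), $y_i$ is the best point of
$$F_i=\{y\in Y_i: c_i\cdot y\in J_i\}.$$
Let $j$ be a child of $i$, and fix the reports outside $S_j$. For any real $t$, let $\psi(t)$ be the value of $c_j\cdot y$ at the best point of $F_i$ when $t_j=t$. The ranking depends on $t$ only through $\varepsilon_j$, so (2.1) gives
$$\psi(t)=\min\{t,\psi(t')\}\quad(0\le t\le t'),\qquad \psi(t)=\max\{t,\psi(t')\}\quad(t'\le t<0).$$
Letting $t'\to\pm\infty$, we obtain $\psi=\pi_{J_j}$, where $J_j$ has the possibly infinite endpoints $\inf\psi$ and $\sup\psi$. This proves the claim. Now $F_i$ does not depend on $i$'s report, $y_i$ always lies in $F_i$, and a truthful report maximizes $u_i$ there.

*Nonbossiness.* Suppose that $i$ changes his report and $P_iy_i$ stays the same. The ranking of the points of $F_i$ with this projection does not involve $u_i$, so $y_i$ and $z_i$ stay the same. If $l$ is $i$'s parent, $y_l$ is the best point of $F_l$ subject to $c_i\cdot y=z_i$. Neither this set nor the ranking on it has changed, so $y_l$ stays the same, and so on up to the root. For each remaining agent the set $Y$ and the ranking are unchanged, and the downward pass gives the same point as before.

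*Coalitions.* We adapt a standard argument (see Le Breton and Zaporozhets, 2009). Let $x=f(u)$ and $x'=f(u'_C,u_{-C})$, with $u_i(x')\ge u_i(x)$ for all $i\in C$. We will replace the functions $u_i$, $i\in C$, one at a time by quadratic functions $u_i''$ with ideal points $P_ix'$, keeping the outcome at $x$.

If $P_ix'=P_ix$, any such function will do, by nonbossiness. Otherwise the open convex set $\{y\in A_i:u_i(y)>u_i(x)\}$ contains the open segment from $P_ix$ to $P_ix'$ and misses the current convex set $P_iF_i$. Separation yields $q\in A_i$ with $q\cdot(x'-x)>0$ and with $q\cdot(y-x)\le0$ on $P_iF_i$. By Remark 1.2 there is a $u_i''$ with ideal point $P_ix'$ and gradient $q$ at $x$. Its unique maximizer on $P_iF_i$ is $P_ix$, so the outcome remains $x$.

Thus $f(u''_C,u_{-C})=x$. Starting instead from $(u'_C,u_{-C})$, the same replacements keep the outcome at $x'$, since each agent makes his current outcome his ideal. Hence $x'=x$.

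*Pareto optimality.* If every ideal point is $P_ix$, induction from the leaves gives $\hat y_i=P_{B_i}x$, and the outcome is $x$. The coalition $N$ can therefore obtain any program, and we have just seen that it cannot gain. □

## 3. Near separability and individual rationality

In Walker's problem the program maximizes $\sum_iu_i$. Write $Q=\sum_iQ^i$. Adding $b\cdot x$ to $u_i$, with $b\in A_i$, moves the optimum by $Q^{-1}b$. The *effect of $i$ on $j$* is therefore the matrix $P_jQ^{-1}P_i$. Walker's theorem says that it vanishes at all profiles exactly when $i$ and $j$ are separable.

**Theorem 3.1.** *For any structure, the following are equivalent.*

(a) *There is a strategy-proof, Pareto optimal, individually rational mechanism on the quadratic profiles.*

(b) *There is a coalitionally strategy-proof, nonbossy, Pareto optimal, individually rational mechanism on the regular profiles.*

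(c) *The structure is tree-like.*

(d) *At every quadratic profile, the effect of each agent on each other agent has rank at most one.*

The proof uses the following subspace form of Tutte's (1965) linking theorem, whose proof is deferred to Appendix A.

**Lemma 3.1.** *If agents 1 and 2 are not nearly separable, there are subspaces $Z_i\subseteq A_i$, $i\in N$, such that $X=(\sum_iZ_i)^\perp$ is a plane on which both $P_1$ and $P_2$ are one-to-one.*

An agent who strongly dislikes movement in $Z_i$ can nearly prevent it, by individual rationality. Together the agents can thus confine the outcome to a neighborhood of $X$. There, much as in Hurwicz (1972), agents 1 and 2 can each secure a point near the other's offer curve, and the two guarantees are incompatible.

**Proof of Theorem 3.1.** Theorem 2.1 shows that (c) implies (b), and (b) clearly implies (a).

*(a) implies (c).* Let $f$ be as in (a), and suppose that agents 1 and 2 are not nearly separable. Take $X$ and the $Z_i$ from Lemma 3.1. Call $i$ *concerned* if $P_iX\ne\{0\}$, and choose $w_0\in X$ with $P_iw_0\ne0$ for every concerned $i$. For $i\ge3$ put
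$$v_i(x)=-|P_i(x-2w_0)|^2 .$$
Choose a basis $w_1,w_2$ of $X$ so close to $w_0$ that $v_i(sw_1)$ and $v_i(sw_2)$ are strictly increasing in $s\in[0,1]$ for each concerned $i\ge3$.

Give $X$ the inner product in which $w_1$ and $w_2$ are unit vectors with product $7/8$. In its norm, $\|w_1-w_2\|=1/2$. For $h=1,2$, since $P_h$ is one-to-one on $X$, agent $h$ has a quadratic function $v_h\le0$ that equals $-\|x-w_h\|^2$ on $X$. Then
$$v_i(sw_h)\text{ is strictly increasing in }s\in[0,7/8]\text{ for every concerned }i\ne h.\tag{3.1}$$

For $M\ge1$, consider the quadratic profile
$$u_i^M(x)=v_i(x)-M|P_{Z_i}x|^2 .$$
We have $u_i^M\le v_i$, with equality on $X$. Every point of $X$ is best for an unconcerned agent. The sets
$$R_M=\{x:u_i^M(x)\ge u_i^M(0)\text{ for all }i\}$$
are compact, they decrease with $M$, and their intersection lies in $X$.

Let $s_M$ be the largest $s\in[0,1]$ for which $sP_1w_1\in O_1(u^M_{-1})$. It exists because the option set is closed and contains $0$, which agent 1 obtains by reporting ideal point $0$. We claim that
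$$s_M>4/5\quad\text{for all large }M.\tag{3.2}$$

Suppose instead that $s_M\le4/5$ along a sequence $M\to\infty$. For such an $M$, put $t_M=s_M+1/20$. Let $x_{M,K}$ be the outcome when the others report $u^M_{-1}$ and agent 1 reports
$$-|P_1(x-t_Mw_1)|^2-K\operatorname{dist}(P_1x,\mathbb RP_1w_1)^2 .$$
Since $s_MP_1w_1$ is an option, this function is at least $-|P_1w_1|^2/400$ at $x_{M,K}$. Together with individual rationality for the others, this bounds $x_{M,K}$. Let $x_M$ be a limit point as $K\to\infty$. Then $P_1x_M=s'P_1w_1$ with $s_M\le s'\le s_M+1/10$. This point is in the closed option set, so $s'=s_M$. It follows that $u_1^M(x_M)=-(1-s_M)^2\ge u_1^M(0)$, and hence $x_M\in R_M$.

Pass to a subsequence on which $s_M\to s$ and $x_M$ converges. The limit lies in $X$ and has projection $sP_1w_1$, so it is $sw_1$. Since $s+1/20<7/8$, (3.1) gives, for every concerned $i\ne1$,
$$\limsup u_i^M(x_M)\le v_i(sw_1)<v_i\big((s+\tfrac1{20})w_1\big)=\lim u_i^M(t_Mw_1).$$
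So for some $M$ and $K$, all these agents, including agent 2, strictly prefer $t_Mw_1$ to $x_{M,K}$. The program $t_Mw_1$ is also best for the unconcerned agents and for agent 1's report. This contradicts Pareto optimality and proves (3.2).

By (3.2) and Remark 1.1,
$$v_1(f(u^M))\ge u_1^M(f(u^M))\ge-1/25$$
for large $M$. By symmetry the same holds for agent 2. A limit point of the programs $f(u^M)\in R_M$ thus lies in $X$, within $1/5$ of both $w_1$ and $w_2$. This is impossible, since $\|w_1-w_2\|=1/2$.

*(c) implies (d).* Let $i\in S$, $j\in T=N\setminus S$, and $\lambda(S)\le1$. Write $Q^S$ and $Q^T$ for the sums of the matrices in the two groups. If $Qx=b\in A_i$, then
$$Q^Tx=b-Q^Sx\in A_S\cap A_T.$$
The kernel of $Q^T$ is $A_T^\perp$, so $P_jx$ is a linear function of $Q^Tx$. The effect has rank at most one.

*(d) implies (c).* If 1 and 2 are not nearly separable, take $Q^i=P_i+MP_{Z_i}$. Block inversion along $X\oplus X^\perp$ shows that, as $M\to\infty$, $Q^{-1}$ tends to a symmetric matrix $H$ with column space $X$. By Lemma 3.1, $P_2HP_1$ has rank two. So $P_2Q^{-1}P_1$ has rank at least two for large $M$. □

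## 4. Compromise and serial dictatorship

We now give up individual rationality and ask what mechanisms remain. For an ordering $\sigma$ of $N$, the *serial dictatorship* $D_\sigma$ lets each agent in turn discard all but his best remaining programs. Let $\sigma[i]$ be the set of agents before $i$, and define
$$V=\prod_iA_i,\qquad G^\sigma_i=A_i\cap A_{\sigma[i]},\qquad G^\sigma=\prod_iG^\sigma_i .$$
Every $G^\sigma$ has dimension $k=\dim V-m$. Agent $i$ chooses from a translate of $A_{\sigma[i]}^\perp$. Hence, writing $\nabla u(x)\in V$ for the list of gradients,
$$D_\sigma(u)=x\iff\nabla u(x)\in G^\sigma.\tag{4.1}$$

**Definition 4.1.** A program $x$ is a *compromise* of $f$ if there is a profile $u$ with $f(u)=x$ and $D_\sigma(u)\ne x$ for every $\sigma$.

**Theorem 4.1.** *In any structure, the compromises of a Borel measurable, nonbossy, strategy-proof mechanism on the quadratic profiles form a set of Lebesgue measure zero in $\mathbb R^m$.*

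This is a statement about programs, not profiles. For two agents and one public variable, the median of $a_1$, $a_2$ and $0$ compromises whenever $a_1a_2<0$, but always at $0$.

The proof uses the familiar monotonicity property of such mechanisms.

**Lemma 4.1.** *Let $f$ be nonbossy and strategy-proof, and let $f(u)=x$. Suppose that $\hat u_i(y)\ge\hat u_i(x)$ and $P_iy\ne P_ix$ together imply $u_i(y)>u_i(x)$. Then $f(\hat u_i,u_{-i})=x$. In particular, this holds if $\hat u_i$ has ideal point $P_ix$.*

**Proof.** Let $y=f(\hat u_i,u_{-i})$. Strategy-proofness gives $\hat u_i(y)\ge\hat u_i(x)$ and $u_i(x)\ge u_i(y)$. So $P_iy=P_ix$, and nonbossiness gives $y=x$. □

**Proof of Theorem 4.1.** Let $x$ and $u$ be as in Definition 4.1, and put $g_i=\nabla u_i(x)$. Starting from $S=\emptyset$, add agents with $g_i\in A_S$ to $S$, one at a time, as long as possible. By (4.1), this stops with $S\ne N$. A countable dense subset of $A_S^\perp$, fixed in advance, contains a vector $d$ with $g_i\cdot d\ne0$ for all $i\notin S$. So there are signs $\varepsilon_i$ and a positive integer $r$ such that, for all $i\notin S$,
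$$\varepsilon_ig_i\cdot d>0,\qquad|g_i|\le r|g_i\cdot d|,\qquad\|Q^i\|\le r|g_i\cdot d|,\tag{4.2}$$
where $\|Q^i\|$ is the operator norm.

There are countably many lists $(S,d,\varepsilon,r)$. Fix one, and let $E$ be the set of outcomes of profiles that satisfy (4.2). As a Borel image of a Borel set, $E$ is analytic and hence Lebesgue measurable. By Fubini's theorem, it suffices to show that points of $E$ on a line parallel to $d$ cannot be arbitrarily close.

Let $x=f(u)$ and $x'=f(u')=x+hd$, where $h>0$ and both profiles satisfy (4.2). For $i\notin S$, put $\gamma_i=g_i/|g_i\cdot d|$, and define $\gamma_i'$ likewise from $u'$ and $x'$. Let $(\alpha,\beta)=(2,1)$ if $\varepsilon_i=1$, and $(\alpha,\beta)=(1,2)$ otherwise. Then $q=\alpha\gamma_i-\beta\gamma_i'$ satisfies $q\cdot d=1$ and $|q|\le3r$. Such vectors form a compact set. So the matrix $\hat Q$ of Remark 1.2 satisfies $z^{\mathsf T}\hat Qz\ge\eta|P_iz|^2$, for some $\eta>0$ that depends only on the list. Define
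$$\hat u_i(x+z)=h\alpha\,\gamma_i\cdot z-\tfrac12z^{\mathsf T}\hat Qz .$$
Its gradient is $h\alpha\gamma_i$ at $x$ and $h\beta\gamma_i'$ at $x'$.

Suppose that $h<\eta/(2r)$. If $\hat u_i(x+z)\ge\hat u_i(x)$ and $P_iz\ne0$, then
$$\frac{u_i(x+z)-u_i(x)}{|g_i\cdot d|}\ge\gamma_i\cdot z-\frac r2|P_iz|^2\ge\Big(\frac{\eta}{4h}-\frac r2\Big)|P_iz|^2>0 .$$
The same calculation applies to $u_i'$ at $x'$. For $i\in S$ we have $P_ix=P_ix'$, and we give $\hat u_i$ this ideal point. Lemma 4.1, applied to one agent at a time, now gives both $f(\hat u)=x$ and $f(\hat u)=x'$. Hence $h\ge\eta/(2r)$. □

To pass from almost every program to a single ordering, we need a second measure of conflict.

**Definition 4.2.** For distinct $i,j\notin S$, the *conflict between $i$ and $j$ given $S$* is
$$\mu(i,j\mid S)=\dim\big((A_S+A_i)\cap(A_S+A_j)\big)-\dim A_S .$$

This is the number of dimensions that both agents still care about when everything that matters to $S$ has been fixed. It is symmetric in $i$ and $j$, and counting dimensions gives
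$$\mu(i,j\mid S)=\dim(A_i\cap A_{S\cup\{j\}})-\dim(A_i\cap A_S).\tag{4.3}$$

**Theorem 4.2.** *For any structure, with quadratic profiles, the following are equivalent.*

(a) *No $\mu(i,j\mid S)$ equals one.*

(b) *Every continuous, nonbossy, strategy-proof mechanism onto $\mathbb R^m$ is a serial dictatorship.*

(c) *Every continuous, nonbossy, strategy-proof, Pareto optimal mechanism is a serial dictatorship.*

We first derive the theorem from two lemmas, and then prove the lemmas.

**Lemma 4.2.** *Let $f$ be continuous, nonbossy, and strategy-proof. If $f(u)=x$ and $\nabla u'(x)=\nabla u(x)$, then $f(u')=x$.*

**Lemma 4.3.** *Under* (a), *if $G^\sigma\ne G^\tau$, then $\dim(G^\sigma\cap G^\tau)\le k-2$.*

**Proof of Theorem 4.2.** *(a) implies (b).* Let $f$ be such a mechanism. Write $\iota x=(P_ix)_{i\in N}\in V$. For $a\in V$, let $\phi(a)$ be the outcome at the Euclidean profile $u_i(x)=-\frac12|P_ix-a_i|^2$, whose gradient list at $x$ is $a-\iota x$. Define the closed set
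$$G(x)=\{g\in V:\phi(\iota x+g)=x\}.$$
By Lemma 4.2, $f(u)=x$ if and only if $\nabla u(x)\in G(x)$. Since $f$ is onto, Lemma 4.1 gives $\phi(\iota x)=x$ for all $x$.

Consequently $z\mapsto\iota z$ and $g\mapsto\phi(\iota x+g)-x$ are continuous maps of pairs,
$$(\mathbb R^m,\mathbb R^m\setminus\{0\})\to(V,V\setminus G(x))\to(\mathbb R^m,\mathbb R^m\setminus\{0\}),$$
whose composite is the identity. The singular homology group $H_m(V,V\setminus G(x))$ is therefore non-zero.

Let $G^1,\dots,G^p$ be the distinct spaces $G^\sigma$. If $x$ is not a compromise, $G(x)$ lies in their union, by (4.1). Lemma 4.3 and Lemma B.1 of Appendix B then show that $G(x)$ contains one of them entirely. The sets
$$X_j=\{x:G^j\subseteq G(x)\}$$
are closed, and by Theorem 4.1 their union is dense. Hence they cover $\mathbb R^m$.

We next show that their overlaps are small. By (4.1), $V=\iota(\mathbb R^m)\oplus G^j$. So for $j\ne l$ the space $W=\{w:\iota w\in G^j+G^l\}$ has dimension $\dim(G^j+G^l)-k\ge2$. Suppose that $x,x'\in X_j\cap X_l$ and $x'-x\in W$. Then $\iota x+g=\iota x'+g'$ for some $g\in G^j$ and $g'\in G^l$, and applying $\phi$ gives $x=x'$. Projection along $W$ thus embeds each compact subset of $X_j\cap X_l$ in a space of dimension at most $m-2$.

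We use two classical facts (Hurewicz and Wallman, 1941, Chs. III and IV). A countable union of compact subsets of $\mathbb R^m$ of topological dimension at most $m-2$ has dimension at most $m-2$. The complement in $\mathbb R^m$ of a set of that dimension is connected and dense. So the programs that lie in just one $X_j$ form a connected dense set, which the $X_j$ partition into finitely many relatively closed pieces. One $X_j$ must contain it, and is then all of $\mathbb R^m$. If $G^j=G^\sigma$, (4.1) gives $f=D_\sigma$.

*(b) implies (c)*, since Pareto optimal mechanisms are onto.

*(c) implies (a).* Suppose that $(A_S+A_i)\cap(A_S+A_j)=A_S\oplus\mathbb Rc$, with $c\neq0$. Let $\sigma$ list $S$, then $i$, then $j$, then the rest, and let $\tau$ interchange $i$ and $j$. Let $L$ be the affine space that remains after $S$ has chosen. On $L$, each of $P_ix$ and $P_jx$ determines $c\cdot x$, and once $c\cdot x$ is fixed they can be chosen independently. Let $t_i$ and $t_j$ be the values of $c\cdot x$ at the two agents' best points in $L$. Define $f$ by letting $S$ choose, imposing $c\cdot x=\min\{t_i,t_j\}$, and letting the others choose in the order $\sigma$.

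Then $f=D_\sigma$ when $t_i\le t_j$, and $f=D_\tau$ when $t_j\le t_i$. So $f$ is continuous and Pareto optimal. Agent $i$ receives his best point in $\{x\in L:c\cdot x\le t_j\}$, and symmetrically for $j$. Every other agent chooses from an affine space that he cannot influence. Hence $f$ is strategy-proof. It is nonbossy because, given the other reports, an agent's own projection determines all the other choices. Finally, on Euclidean profiles every serial dictatorship is linear in $a$. But $c\cdot f$ is the minimum of two distinct linear functions, since $t_i$ varies with $a_i$ and $t_j$ does not. □

**Proof of Lemma 4.2.** We first show that each option set $O$ is convex (compare Jia, 2026, for public goods). By Remark 1.1, the reports $-\frac12|P_ix-a|^2$ yield a continuous selection $p(a)$ of points of $O$ nearest to $a\in A_i$. If $y$ is any nearest point to $a\notin O$, it is the only nearest point to each point strictly between $a$ and $y$. By continuity, $p(a)=y$. So nearest points are unique, and a closed subset of Euclidean space with this property is convex (the Bunt–Motzkin theorem; see Deutsch, 2001, Ch. 12).

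Whether a given point is the maximizer of a strictly concave quadratic function on a convex set depends only on the gradient there. Replacing $u_i$ by $u_i'$ therefore preserves $P_ix$ and, by nonbossiness, $x$. Do this for each agent in turn. □

**Proof of Lemma 4.3.** Among the orderings that yield $G^\tau$, choose $\tau$ to share the longest initial segment with $\sigma$. Let $S$ be the set of agents in this segment, and let $i$ come next in $\sigma$. Let $j_1,\dots,j_r$ come between $S$ and $i$ in $\tau$. Then $G_i^\sigma\subseteq G_i^\tau$, and by (4.3),
$$\dim G_i^\tau-\dim G_i^\sigma=\sum_{l=1}^r\mu\big(i,j_l\mid S\cup\{j_1,\dots,j_{l-1}\}\big).$$
If every term were zero, (4.3) and symmetry would allow us to move $i$ ahead of $j_r,\dots,j_1$ without changing $G^\tau$, lengthening the common segment. So some term is positive, and by (a) it is at least two. Hence $G^\sigma\cap G^\tau$ has codimension at least two in $G^\tau$. □

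**Corollary 4.1.** *If some integer $q\ge2$ divides every $\dim A_S$, then every continuous, nonbossy, strategy-proof mechanism from the quadratic profiles onto $\mathbb R^m$ is a serial dictatorship.*

The corollary applies to any structure in which each real variable has been replaced by a vector of $q\ge2$ variables. One example is the division of $q$ commodities without sign constraints. Another is linear regression with $q$-dimensional responses, in which each agent cares about his own fitted value. With scalar responses, by contrast, there are large families of coalitionally strategy-proof mechanisms (Chen et al., 2018).

## 5. Externalities and the dimension of conflict

Walker suggested that, with finitely many agents, pure exchange may be no easier to decentralize than an economy with traditional externalities. Our results bear this out on his domain of preferences. An economy that divides $q$ commodities and an economy that chooses $q$ public goods have the same widths: $\lambda(S)=q$ for every non-empty proper subset $S$. Both admit the mechanism of Theorem 3.1 when $q=1$, and both fall under Corollary 4.1 when $q\ge2$.

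There is also an informal reading of the difference between our threshold and that of Hurwicz and Walker. A transferable money is one more commodity, and it adds one to every width. Width one with money corresponds to width zero without it, which is Walker's separability. This is only an analogy, since quasi-linear preferences lie outside our domain.

Theorem 3.1 places no regularity conditions on the mechanism, but Theorem 4.2 needs some. Suppose that three agents divide two commodities, that agent 1 chooses first, and that the sign of one component of his bundle decides who chooses second. This mechanism has every property in (c) except continuity, and it is not a serial dictatorship. We do not know whether nonbossiness can be dropped from (c).

## Appendix A

**Proof of Lemma 3.1.** Let $\kappa\ge2$ be the least width of a set that contains 1 and not 2, and let $S$ attain it. Put $d_i=\dim A_i$. For each $i\ge3$, choose a family $E_i$ of $2d_i$ vectors in $A_i$, any $d_i$ of which form a basis. On their disjoint union $E$, consider the two matroids with rank functions
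$$r_h(F)=\dim(A_h+\operatorname{span}F)-d_h,\qquad h=1,2.$$
By the matroid intersection theorem (Edmonds, 1970), the largest size of a set independent in both is $\min_{F\subseteq E}[r_1(F)+r_2(E\setminus F)]$.

Given $F$, let $T$ consist of agent 1 and the agents $i\ge3$ with $|F\cap E_i|\ge d_i$. Then $A_1+\operatorname{span}F\supseteq A_T$ and $A_2+\operatorname{span}(E\setminus F)\supseteq A_{N\setminus T}$. Hence
$$r_1(F)+r_2(E\setminus F)\ge m+\kappa-d_1-d_2,$$
with equality for $F^*=\bigcup_{i\in S\setminus\{1\}}E_i$. Let $I$ be a common independent set of this size. Put $Z_i=\operatorname{span}(I\cap E_i)$ for $i\ge3$, and $Z=\operatorname{span}I$. Necessarily $|I\cap F^*|=r_1(F^*)$ and $|I\setminus F^*|=r_2(E\setminus F^*)$. So $A_1+Z\supseteq A_S$ and $A_2+Z\supseteq A_{N\setminus S}$.

The quotient $\mathbb R^m/Z$ has dimension $d_1+d_2-\kappa$. The images $\bar A_1$ and $\bar A_2$ have dimensions $d_1$ and $d_2$ and together span it, so they meet in dimension $\kappa$. Choose a plane $\Pi$ in their intersection. Let $Z_1\subseteq A_1$ map onto a complement of $\Pi$ in $\bar A_1$, and let $Z_2\subseteq A_2$ map onto a complement of $\bar A_1\cap\bar A_2$ in $\bar A_2$. The quotient is then $\Pi\oplus\bar Z_1\oplus\bar Z_2$. Thus $\sum_iZ_i$ has codimension two, and $A_h+\sum_iZ_i=\mathbb R^m$ for $h=1,2$. Taking orthogonal complements gives $\dim X=2$ and $X\cap A_h^\perp=\{0\}$. □

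## Appendix B

**Lemma B.1.** *Let $V$ be a real vector space of dimension $m+k$. Let $G^1,\dots,G^p$ be $k$-dimensional subspaces, any two of which meet in dimension at most $k-2$. If $F$ is a closed subset of their union and contains none of them, then $H_m(V,V\setminus F)=0$.*

**Proof.** For closed $F$, write $\mathcal H_q(F)=H_q(V,V\setminus F)$. If $F$ lies in a subspace $G$ of codimension $e$, the pair $(V,V\setminus F)$ is the product of $(G,G\setminus F)$ and $(\mathbb R^e,\mathbb R^e\setminus\{0\})$. The Künneth formula gives
$$\mathcal H_q(F)\cong H_{q-e}(G,G\setminus F).\tag{B.1}$$
This is zero for $q<e$. It is also zero for $q=e$ if $F\ne G$, because $G$ is path connected. For closed sets $F_1$ and $F_2$ we have the exact Mayer–Vietoris sequence
$$\mathcal H_{q+1}(F_1\cap F_2)\to\mathcal H_q(F_1\cup F_2)\to\mathcal H_q(F_1)\oplus\mathcal H_q(F_2).\tag{B.2}$$

We first claim that if a closed set $F$ lies in finitely many subspaces of codimension at least $e$, then $\mathcal H_q(F)=0$ for $q<e$. Use induction on the number of subspaces, for all $e$ at once, starting from (B.1). We may assume that no subspace contains another. Let $F_1$ be the part of $F$ in the first subspace, and $F_2$ the part in the union of the others. Then $F_1\cap F_2$ lies in fewer subspaces, each of codimension at least $e+1$. Both outer terms of (B.2) vanish, which proves the claim.

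The lemma follows by induction on $p$, with the same splitting. We have $\mathcal H_m(F_1)=0$ by (B.1), and $\mathcal H_m(F_2)=0$ by induction. The set $F_1\cap F_2$ lies in subspaces of codimension at least $m+2$, so the claim gives $\mathcal H_{m+1}(F_1\cap F_2)=0$. Now (B.2) gives $\mathcal H_m(F)=0$. □
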